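# A Short Proof of the Delay-Predictability Tradeoff

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Tsitsiklis and Xu (2018) on the Goal Prediction game, in which an agent walks to a secret goal on a graph while an adversary tries to guess it. For the upper bound, we cut a walk through all the vertices into consecutive pieces, and let the agent traverse a piece that contains her goal. The adversary then has only one candidate per piece, so it suffices to count the pieces. The lower bound follows from a single expectation.

The argument proves the theorem for every connected graph and every prior distribution. It also tightens the upper bound by a factor that can approach two, and gives the same bounds for the maximin prediction risk.

*Key words*: privacy, goal prediction, tour splitting

## 1. Introduction

An agent whose movements are all observed can still conceal her destination, provided that she accepts a detour. How much secrecy does a given amount of time buy? Tsitsiklis and Xu (2018) answered this question with the *Goal Prediction game*. They showed that, for a uniformly distributed goal and a time budget well above the diameter of the state space, the probability of a correct prediction is inversely proportional to the budget. In this paper, we show that their theorem follows from a counting argument, in which no posterior distribution needs to be computed.

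### 1.1. Preview of the Model

The agent moves along the edges of a graph with $n$ vertices and diameter $d_G$. Her goal is drawn from a known distribution whose largest entry is $c^*$, and she must reach it in expected time at most $w$. The adversary knows her strategy, sees her moves, and has one guess, to be made no later than her arrival. The *minimax prediction risk*, $\mathcal Q(w)$, is the smallest probability of a correct guess that the agent can guarantee.

### 1.2. Preview of Main Result

Theorem 1 of Tsitsiklis and Xu (2018) states that if $w\le n$ and $w-d_G$ is a positive even integer, then

$$\max\left\{\frac1{2w+1},\,c^*\right\}\le \mathcal Q(w)\le \frac{2nc^*}{w-d_G}. \tag{1}$$

We prove a slightly stronger statement, starting from the following observation. If the goal selects one of $k$ fixed routes, then a deterministic adversary can output at most $k$ different guesses, and these have total prior probability at most $kc^*$. It does not matter how the goals are spread over the routes, or whether some route gives its goal away.

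### 1.3. Related Work

The closest work is the original proof, which is the only proof of Eq. (1) that we know of. It takes all the overlapping windows of a given length in a cyclic traversal of a spanning tree. The agent samples a window that contains her goal and announces it. The analysis rests on three auxiliary results:

1. a formula for the risk, derived by reducing to predictions at time 1 and applying Bayes' rule to the optimal estimator (their Proposition 1);
2. a lower bound on the number of windows that cover each vertex (their Proposition 2);
3. a bound on the largest atom of an integer random variable, proved by contradiction from its tail sums (their Lemma 1).

We keep three of their ideas: the tree traversal, the approach to a portion of it by a shortest path, and an adversary who guesses the agent's current state. We dispense with overlapping windows, with the sampling among them, and with the announcement. Consequently, there is no optimal estimator to identify and no covering multiplicity to control, and the first two results are not needed. The third is replaced by linearity of expectation, in a form that also covers their separately proved maximin bound.

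The other ingredients are familiar from different settings. Cutting a tour into consecutive pieces is a standard device in vehicle routing (Frederickson et al. (1978)). Traversing a route in a random direction is standard in search games (cf. Gal (2000), Alpern (2008)). Bounding the success of a single guess by counting the possible observations is a basic principle of quantitative information flow (cf. Smith (2009)).

Among later works, Erturk and Xu (2020) study a variant of the game with noisy moves, on particular families of graphs. The constant $1/(2w-1)$ in our lower bound already appears there, as the limiting risk on large complete graphs without noise. Takahashi and Fukunaga (2024) hide a transit point by partitioning the candidates and using one route for each part, as we do, but under a different anonymity criterion.

### 1.4. Organization

Section 2 recalls the model. We state the theorem in Section 3 and prove it in Section 4. Section 5 treats the maximin risk, and Section 6 discusses tightness and some variations.

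## 2. The Goal Prediction Game

We use the model and notation of Tsitsiklis and Xu (2018). Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ vertices and diameter $d_G$, and let $x_1\in\mathcal V$. The goal $D$ has distribution $\pi$ on $\mathcal V$, and $c^*=\max_v\pi_v$. The agent and the adversary have private sources of randomness, $\mathcal R_A$ and $\mathcal R_D$, and the variables $D,\mathcal R_A,\mathcal R_D$ are independent. A *walk* is a sequence of vertices, possibly with repetitions, in which consecutive entries are adjacent.

An *agent strategy* $\psi$ uses $D$ and $\mathcal R_A$ to produce an infinite walk $X_1=x_1,X_2,\dots$, called the trajectory. The agent may also send messages to the adversary, although our agent never does. Her *goal-reaching time* is $T_\psi=\inf\{t\ge1:X_t=D\}$, and her *delay* is $\mathbb E(T_\psi)$. We write $\Psi_w$ for the set of strategies with delay at most $w$.

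An *adversary strategy* $\chi$ decides at each time, from $\mathcal R_D$ and the states and messages seen up to and including that time, whether to wait or to name a vertex. The adversary wins if the first vertex named is $D$, and it is named no later than time $T_\psi$. The probability of this event is the *prediction risk*, $q(\psi,\chi)$, and

$$\mathcal Q(w)=\inf_{\psi\in\Psi_w}\sup_\chi q(\psi,\chi).$$

## 3. Main Result: Bounds on the Minimax Prediction Risk

THEOREM 1. *Let $G$ be a connected undirected graph with $n\ge2$ vertices, and let $x_1$ and $\pi$ be arbitrary. For an integer $w$ with $d_G<w\le n$, set*

$$r=w-d_G,\qquad k=\left\lceil\frac{2n-1}{2r-1}\right\rceil .$$

*Then*

$$\max\left\{\frac1{2w-1},\,c^*\right\}\le\mathcal Q(w)\le kc^*\le\frac{2nc^*}{w-d_G}. \tag{2}$$

The hypotheses of Eq. (1) force $n\ge w\ge2$, so Theorem 1 contains Eq. (1) in full.

## 4. Proof of Theorem 1

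We describe the agent's strategy, bound its delay and risk, and then turn to the lower bound.

### 4.1. Constructing the Agent's Strategy

There is a walk with $2n-1$ entries that visits every vertex. To build it, start with a single vertex. As long as some vertex is missing, connectivity gives an edge $(u,v)$ with $u$ on the walk and $v$ missing, and we replace one occurrence of $u$ by $u,v,u$.

Cut this walk into as few consecutive *pieces* as possible, each with at most $2r-1$ entries. The number of pieces is $k$. Note that $k\le 2n/r$. Indeed, one permissible way to cut is to remove $r$ entries at a time until fewer than $2r$ remain, and since $2n-1\ge r$, every piece obtained in that way has at least $r$ entries.

**Definition 1 (Cut-and-Traverse).** The agent takes the first piece that contains $D$, and chooses one of its two ends by tossing a fair coin. She goes to that end along a shortest path, walks the entire piece to the other end, and then moves back and forth along an edge forever. The shortest path and the final edge are fixed in advance for each piece and each outcome of the coin.

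### 4.2. Proof of the Upper Bound

Let $\psi$ be the Cut-and-Traverse strategy.

*Delay.* Fix the goal, and suppose that it is entry $j$ of its piece, which has $\ell\le2r-1$ entries. Counted from the other end, it is entry $\ell+1-j$. The agent is at the chosen end by time $d_G+1$, so

$$\mathbb E(T_\psi\mid D)\le d_G+\frac{j+(\ell+1-j)}2\le d_G+r=w. \tag{3}$$

Hence $\psi\in\Psi_w$.

*Risk.* Fix an adversary strategy $\chi$, and condition on the coin and on $\mathcal R_D$. This does not change the distribution of $D$. The trajectory, and therefore the prediction (if there is one), is now determined by which of the $k$ pieces the agent takes. The adversary can thus win only if $D$ belongs to a fixed set of at most $k$ vertices, an event of probability at most $kc^*$. Averaging over the coin and $\mathcal R_D$ gives $q(\psi,\chi)\le kc^*$. Therefore $\mathcal Q(w)\le kc^*\le 2nc^*/r$.

### 4.3. Proof of the Lower Bound

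Let $\psi\in\Psi_w$ be arbitrary. An adversary who names a most likely vertex at time 1 wins with probability $c^*$.

Alternatively, the adversary can draw an independent time $\tau\in\{1,2,\dots\}$ with

$$\mathbb P(\tau=t)=\frac{\max\{2w-t,\,0\}}{w(2w-1)},$$

and name the current state $X_\tau$ at time $\tau$. These probabilities sum to one because $1+2+\dots+(2w-1)=w(2w-1)$. This strategy $\chi$ wins whenever $\tau=T_\psi$, so

$$q(\psi,\chi)\ge\mathbb P(\tau=T_\psi)\ge\frac{\mathbb E(2w-T_\psi)}{w(2w-1)}\ge\frac1{2w-1}. \tag{4}$$

Theorem 1 follows. Q.E.D.

## 5. The Maximin Prediction Risk

When the adversary has to commit first, the relevant quantity is

$$\overline{\mathcal Q}(w)=\sup_\chi\inf_{\psi\in\Psi_w}q(\psi,\chi),$$

which is at most $\mathcal Q(w)$. Neither adversary strategy in Section 4.3 depends on $\psi$, so we have also proved the following.

COROLLARY 1. *Under the hypotheses of Theorem 1, Eq. (2) holds with $\overline{\mathcal Q}(w)$ in place of $\mathcal Q(w)$.*

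This contains Theorem 2 of Tsitsiklis and Xu (2018), and raises the term $1/(4w)$ in its lower bound to $1/(2w-1)$.

## 6. Conclusions and Model Variations

We have derived the delay-predictability tradeoff by counting the pieces of one walk and computing two expectations. We end with three observations that are not needed for the proof.

*Tightness.* Let $G$ be a star with center $x_1$, let $\pi$ be uniform on the $n-1$ leaves, and let $w$ be even, with $4\le w\le n$. The agent is at a leaf only at even times, so $T_\psi/2$ is a positive integer with mean at most $w/2$. Let the adversary draw $\tau$ as in Section 4.3, with $w/2$ in place of $w$, and name the current state at time $2\tau$. The calculation in Eq. (4) gives $\mathcal Q(w)\ge1/(w-1)$. On the other hand, $kc^*\to 2/(2w-5)$ as $n\to\infty$. The ratio of these two quantities tends to one as $w$ grows, so the bound $kc^*$ cannot be improved by a universal constant factor.

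*Deterministic agents.* The risk bound in Section 4.2 holds for each outcome of the coin, and by Eq. (3), at least one outcome has delay at most $w$. Fixing that outcome, which may depend on $\pi$, shows that the agent can guarantee the upper bound without any randomization.

*Hard deadlines.* The definition of $\mathcal Q(w)$ constrains the expected goal-reaching time, and Eq. (3) makes use of this. The strategy of Tsitsiklis and Xu (2018) has the further property, not asserted in their theorem, that $T_\psi\le w$ always. Cut-and-Traverse has this property if we use pieces with at most $r$ entries, in which case the coin is unnecessary. The same count then bounds the risk by $\lceil(2n-1)/r\rceil c^*$, which is less than $2nc^*/r+c^*$.
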